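\documentclass{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[boxed]{algorithm2e}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Online Density Clustering at the Minimax Rate\\ for a Given Memory, with Nested Skeleton Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately clusters of arbitrary shape can be recovered from one pass over $n$ independent points with $M$ bits of memory. For a $\beta$-H\"older density on $[0,1]^D$ with $\beta\le1$, the minimax error for the cluster tree is
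\[
\max\big\{n^{-\beta/(2\beta+D)},\ (nM)^{-\beta/(2\beta+2D)}\big\},
\]
up to an arbitrarily small power of $n$. This holds as soon as $M$ exceeds the number of modes by a polylogarithmic factor. No separation between clusters and no bound on outliers is assumed. Thus, below the threshold $M=n^{D/(2\beta+D)}$, only the product of memory and stream length matters, and the clusters never have to fit in memory. The algorithm uses nested skeleton sets, of which only the sparsest is stored. The graphs linking the others are regenerated locally from fresh data whenever they are needed. The matching lower bound holds for every streaming algorithm, already for densities with two modes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Clusters in a data stream can be long, thin and intertwined, and they are usually surrounded by noise. Online algorithms for such data keep a summary that covers the clusters, made of microclusters, grid cells or sampled points. \citet{ckl} proposed randomized \textit{skeleton sets} for this purpose. They analyzed them for well-separated cores with rare outliers, and asked for a more accurate account of the memory required. Any summary of this kind limits the resolution. A histogram with $M$ cells, for instance, has bias of order $M^{-\beta/D}$ on a $\beta$-H\"older density, however long the stream is. Yet the number of clusters, and the density levels at which they merge, take very few bits to write down. This leaves a basic question: what is the best accuracy attainable with a given memory and a given amount of data?

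In this paper we answer that question for the whole hierarchy of density clusters. The answer has a simple interpretation. Accuracy $\epsilon$ calls for a grid of $s\approx\epsilon^{-D/\beta}$ cells. A block of about $s/\epsilon^2$ points lets us measure the density in about $M$ cells of our choice. So it takes $s/M$ blocks merely to look at each cell once, and we prove that no algorithm can do substantially better. Our main result is that about $s/M$ blocks also suffice to work out how the cells are connected, at all density levels at once, even though nearly everything measured has to be forgotten.

The algorithm, which we call Nested Skeleton Clustering (NSC), has three obstacles to overcome. First, a random walk is slow to cross a thin cluster. We give it shortcuts between mutual nearest neighbors, and apply this recursively on sparser and sparser skeleton sets. Second, there is no fixed graph to explore. A cell whose density is near the level of interest looks dense on one visit and sparse on the next. We show that mixing logarithmically many nearby levels makes this harmless. Third, many walks have to share the same data, which correlates them. A little private noise in each measurement controls the correlation.

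\subsection{Related work}

We use the notion of cluster due to \citet{hartigan}. Without memory limits, \citet{cdkl} gave rates of convergence for the cluster tree, and \citet{ebw} introduced the merge distortion on which our loss is based. \citet{wlr} showed that the minimax rate for H\"older densities is $n^{-\beta/(2\beta+D)}$ up to logarithms, and that DBSCAN attains it for $\beta\le1$. Streaming methods such as those of \citet{cao} and \citet{ckl} keep a covering summary, and the sketch of \citet{morvan} takes space nearly linear in the number of points. We know of no earlier minimax rate for this problem that depends on memory. From \citet{ckl} we take the idea of random skeleton points, and that of deriving their random numbers from the name of a grid cell.

Connectivity in a fixed graph can be decided in small space by random walks \citep{akllr}. \citet{bkru} traded space for time by walking between stored landmarks, and \citet{feige} and \citet{kosowski} improved their bound; see \citet{ahknv} for a recent account. \citet{cmvw} emulated random walks on a stream of independent edge samples. On a sparse graph with $s$ vertices and $M$ landmarks, the landmark methods use walks of length $(s/M)^2$. Even if noise is ignored, emulating them would give the error $(nM^2)^{-\beta/(2\beta+3D)}$. For a Lipschitz density in three dimensions and polylogarithmic memory this is $n^{-1/11}$, whereas the true rate is $n^{-1/8}$.

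Several of our tools are borrowed. Nested random samples of vertices are used by \citet{tz}, and links at all scales by \citet{kleinberg}. The decomposition along light cuts in Lemma~\ref{lem:threshold} is that of \citet{bk}. Adding noise so that data can be reused comes from adaptive data analysis \citep{dfhprr}, and the contraction of divergences by a private channel from \citet{djw}. The lower bound follows the hide-and-seek method of \citet{shamir}, developed by \citet{bgmnw} and \citet{ds}; see \citet{ghps} for recent work in this direction. Its proof is an adaptation of known ideas, and most of the new work is in the upper bound.

\section{Clustering Framework}
\label{sec:framework}

Fix a dimension $D$ and constants $\beta\in(0,1]$ and $c_0>0$. The stream consists of $n$ independent points from a density $f$ on $[0,1]^D$ with $|f(x)-f(y)|\le c_0\|x-y\|_\infty^\beta$. In particular $f\le1+c_0$. An \textit{$M$-bit algorithm} keeps a state in $\{0,1\}^M$, updates it by a randomized rule at each point, and reads its output from the final state.

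A \textit{cluster at height $t$} is a connected component of $\{f\ge t\}$. Any two clusters are nested or disjoint, so the clusters form a tree. We say that $f$ has \textit{at most $k$ modes} if there are no $k+1$ pairwise disjoint clusters, and write $\mathcal{F}_k$ for the class of such densities. The \textit{merge height} $m(x,y)$ is the largest height at which $x$ and $y$ lie in one cluster. It exists because a nested intersection of compact connected sets is connected. It satisfies
\begin{equation}
\label{eq:ultra}
0\le m(x,y)\le m(x,x)=f(x),\qquad m(x,z)\ge\min\{m(x,y),m(y,z)\}.
\end{equation}

\begin{definition}
A dendrogram is a finite set $S\subset[0,1]^D$ with a symmetric function $\hat m$ on $S\times S$ that satisfies the last inequality in \eqref{eq:ultra}. It has error at most $\alpha$ if
\begin{enumerate}
\item[(a)] $|\hat m(x,y)-m(x,y)|\le\alpha$ for all $x,y\in S$, and
\item[(b)] for every $x\in[0,1]^D$ there is $x'\in S$ with $m(x,x')\ge f(x)-\alpha$.
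\end{enumerate}
\end{definition}

Condition (a) bounds the merge distortion, and (b) says that no branch of the tree longer than $\alpha$ is missed. To see what this gives, put $\gap(x,y)=\min\{m(x,x),m(y,y)\}-m(x,y)$. This is positive exactly when $x$ and $y$ lie in disjoint clusters. Define $\widehat\gap$ in the same way from $\hat m$. By (a), any pair with $\widehat\gap>2\alpha$ has $\gap>0$. Conversely, if $\gap(x,y)>5\alpha$, then \eqref{eq:ultra} gives $m(x',y')\le m(x,y)$, so $\widehat\gap(x',y')>2\alpha$. The dendrogram therefore detects all pronounced clusters and reports no false ones.

\subsection{Nested Skeleton Clustering (NSC) Algorithm}

The algorithm has integer parameters $q$, $H$ and $a\ge2$, whose values are chosen in the Appendix. Here $a$ is a constant, and $H$ is $M$ divided by a polylogarithmic factor. Divide the cube into $s=q^D$ equal closed cells. We identify cells with their centers and call the set of them $V$. Within a cell $f$ varies by at most $\omega=c_0q^{-\beta}$. Put
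\[
L=\lceil\log_2n\rceil,\qquad w=\text{the least power of two}\ge L^4,\qquad b=w^{a-1},\qquad B=w^a,\qquad \eta_i=4\omega L^i,
\]
and let $\ell$ be the least positive integer with $b^\ell\ge s/H$. A \textit{threshold} is an integer multiple of $\eta_0$ that is at most $1+c_0$. A subprocedure called with a negative threshold uses $0$ instead.

Given a stored set $Z\subseteq V$, the \textit{skeleton sets} are
\[
S_0=V,\qquad S_{i+1}=Z\cup\{v\in S_i:\xi_{i+1}(v)=0\}\qquad(0\le i<\ell).
\]
The hash functions $\xi_i:V\to\{0,\dots,b-1\}$ are independent, and each has uniform, $20L$-wise independent values. Each is given by a random polynomial over the field with $2^L$ elements, so it takes $O(L^2)$ bits. Only the last set $S_\ell$ is ever listed in memory. Algorithm~\ref{alg:main} gives the outline.

\begin{algorithm}[t]
\textbf{Input:} A stream of $n$ points and, optionally, some points named in advance\;
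\textbf{Output:} A dendrogram\;
Draw skeleton sets with $Z=\emptyset$ and run \textit{FindModes}\;
Let $Z$ be its output together with the cells of the named points\;
Draw new skeleton sets with this $Z$\;
Return the dendrogram on $S_\ell$ computed by \textit{Join}\;
\caption{NSC clustering: main procedure}
\label{alg:main}
\end{algorithm}

\subsubsection{Subprocedure \textit{Probe}}

The stream is cut into \textit{blocks} of $N=\lceil9L^{10}s/\omega^2\rceil$ points. The computation is done by \textit{workers}, which are sequential processes with private randomness. Workers run in batches. All workers of a batch start at the same block, the $r$th probe of each uses the $r$th block of the batch, and the batch ends when all have finished.

To \textit{probe} a cell $v$, a worker counts the points of the block that fall in $v$. It adds a fresh random integer, equal to $j$ with probability proportional to $e^{-|j|/\sigma}$, where $\sigma=2L^3\sqrt{N/s}$. The answer is the sum multiplied by $s/N$. This is the only access to the data.

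\subsubsection{Subprocedures \textit{Neighbors} and \textit{Jump}}

For each level $i$ and threshold $t$ there is a random undirected graph $G^i_t$ on $S_i$. Its components approximate the clusters at height $t$. It is never built in full. A worker opens a fresh \textit{copy} of it, reveals a small part through queries to \textit{Neighbors} (Algorithm~\ref{alg:neighbors}), and then discards the copy. Within a copy all answers are remembered. Different copies opened by a worker are independent.

The edges at level $i+1$ are made by the walk \textit{Jump} on level $i$ (Algorithm~\ref{alg:jump}). To describe it, order the vertices in the component of $x$ by graph distance from $x$, breaking ties by name. Let $\Gamma_j(x)$ be the list of the first $w^j$ of them, or of all if there are fewer. Breadth-first search finds this list with at most $w^j$ queries. Call $x$ and $y$ \textit{$j$-mutual} if $y\in\Gamma_j(x)$ and $x\in\Gamma_j(y)$. The walk attempts a move to a $j$-mutual vertex with probability $w^{-j}$, so the average step is cheap.

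\begin{algorithm}[t]
\textbf{Input:} A copy of $G^i_t$ and a vertex $u\in S_i$\;
\If{$u$ has not been queried in this copy}{
\eIf{$i=0$}{
Probe $u$ and the cells touching it, except those already probed in this copy\;
Call a cell open if its answer is at least $t-2\omega$\;
If $u$ is open, record an edge from $u$ to each other open cell touching it\;
}{
\For{$j=0,\dots,L-1$}{
Call $\mathit{Jump}_{i-1}(u,t-j\eta_{i-1})$ a Poisson$(L^2)$ number of times\;
Record an edge $uv$ for each output $v\notin\{u,\bot\}$ not yet queried in this copy\;
}
}
}
Return all vertices joined to $u$ by a recorded edge\;
\caption{NSC clustering: \textit{Neighbors} subprocedure}
\label{alg:neighbors}
\end{algorithm}

\begin{algorithm}[t]
\textbf{Input:} A level $i$, a vertex $x\in S_{i+1}$ and a threshold $t$\;
Open a fresh copy of $G^i_t$ and set $\mathit{charge}\leftarrow0$\;
\While{true}{
Draw $j$, giving probability $w^{-j}$ to each $j\in\{1,\dots,a\}$ and the rest to $j=0$\;
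Add $w^j$ to $\mathit{charge}$, and return $\bot$ if $\mathit{charge}>w^8B$\;
Draw a position uniformly from $\{1,\dots,w^j\}$\;
If $\Gamma_j(x)$ has an entry $y$ in that position and $x\in\Gamma_j(y)$, set $x\leftarrow y$\;
If $x\in S_{i+1}$, return $x$ with probability $w^{-3}$\;
}
\caption{NSC clustering: $\mathit{Jump}_i(x,t)$ subprocedure}
\label{alg:jump}
\end{algorithm}

\subsection{Finding modes and joining clusters}

A small cluster may contain no point of $S_\ell$. The procedure \textit{FindModes} catches such clusters. For each $i<\ell$ it runs one worker for every $v\in S_i$, in batches of $H$. The worker probes $v$, obtains an answer $Y$, and lets $t$ be the largest threshold not above $Y-2\omega$. It computes $\Gamma_a(v)$ in a fresh copy of $G^i_t$, and \textit{keeps} $v$ if this list contains no point of $S_{i+1}$. The output is $S_\ell$ together with the kept points.

The procedure \textit{Join} builds a labeled spanning tree on $S_\ell$, in the manner of Bor\r{u}vka's algorithm with random mating. It maintains a partition of $S_\ell$ into classes, initially singletons. To \textit{test} a class $A$ at threshold $t$, it runs $L^2$ batches, each with one worker calling $\mathit{Jump}_{\ell-1}(u,t)$ for every $u\in A$. The test succeeds, with witness $(u,v)$, if some call from $u$ returns a vertex $v\notin A$. The following phase is repeated until one class remains, at most $10L$ times.
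\begin{enumerate}
\item All classes perform binary searches in parallel, starting with a test at $0$. Each finds a threshold $t$ such that its test succeeded at $t$, and either its test failed at $t+\eta_0$ or $t+\eta_0>1+c_0$. It proposes the witness found at $t$ as an edge, with label $t-\eta_{\ell-1}$.
\item Each class tosses a coin. Edges proposed from a tails class to a heads class are added to the tree, and the classes they connect are merged.
\end{enumerate}
For $x\ne y$, the value $\hat m(x,y)$ is the least label on the tree path from $x$ to $y$. Finally each $x\in S_\ell$ is probed once, with answer $Y$, and $\hat m(x,x)$ is the maximum of $Y-2\omega$ and the labels at $x$. The algorithm gives up if it runs out of memory or data, if a test at $0$ fails, or if several classes remain.

\section{Theoretical analysis}
\label{sec:theory}

Constants may depend on $D$, $\beta$ and $c_0$. Define
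\[
\epsilon(n,M)=\max\big\{n^{-\beta/(2\beta+D)},\ (nM)^{-\beta/(2\beta+2D)}\big\}.
\]

\begin{theorem}
\label{thm:upper}
For every $\delta>0$ there is a constant $C$ such that the following holds for all large $n$, all $k\ge1$ and all $M\ge k(\log n)^C$. With suitable parameters, NSC is an $M$-bit algorithm reading at most $n$ points. For every $f\in\mathcal{F}_k$, with probability at least $1-1/n$, it outputs a dendrogram with error at most $n^\delta\epsilon(n,M)$. If up to $k$ points are named in advance, it also estimates all their merge heights to this accuracy.
\end{theorem}

Some condition relating $M$ to $k$ is unavoidable, since the output must name a point for every pronounced mode. The bound on the number of modes is used only by \textit{FindModes}. If that step is skipped, the guarantee for the named points holds for every H\"older density. The algorithm spends polylogarithmic amortized time per point.

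\begin{theorem}
\label{thm:lower}
There is $c>0$ such that the following holds for all large $n$ and all $M\ge\log_2n$. For every $M$-bit algorithm reading $n$ points there is $f\in\mathcal{F}_2$ on which its error exceeds $c\,\epsilon(n,M)$ with probability at least $1/3$. The same is true if the algorithm only has to estimate the merge height of two points named in advance.
\end{theorem}

Together the theorems determine the exponent of the minimax error at every memory size from polylogarithmic upward. Both are proved in the Appendix. The two lemmas below are the main steps toward Theorem~\ref{thm:upper}. From now on $n$ is large in terms of $a$, and for a matrix $P$ we write $P(A,A')=\sum_{u\in A,v\in A'}P(u,v)$.

\subsection{Shortcut Lemma}

Fix a graph $G$. Let $Q_j$ be the transition matrix of one step of \textit{Jump} on $G$ given that $j$ is drawn, and let $Q$ be its average over $j$. These matrices are symmetric and stochastic, and $Q(x,y)\ge w^{-2j}$ for distinct $j$-mutual vertices. Define
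\[
\En(g)=\langle g,(I-Q)g\rangle=\sum_{\{x,y\}}Q(x,y)\,(g(x)-g(y))^2 .
\]
The lemma says that the effective resistance from a vertex to any of its $w^a$ nearest neighbors is at most $w^3$, however large the constant $a$ is. For the simple walk on a path it is of order $w^a$.

\begin{lemma}
\label{lem:shortcut}
If all degrees of $G$ are less than $w$ and $y\in\Gamma_a(x)$, then $(g(x)-g(y))^2\le w^3\En(g)$ for every function $g$.
\end{lemma}

\begin{proof}
By scaling assume $\En(g)\le1$. Adjacent vertices are $1$-mutual, so $g$ changes by at most $w$ along an edge. Let $\Psi_j$ be the maximum of $|g(x)-g(y)|$ over pairs in one component such that fewer than $w^j$ vertices are strictly closer to $x$ than $y$ is. All pairs with $y\in\Gamma_j(x)$ qualify, and $\Psi_0=0$. Write $\mathcal{B}(u,r)$ for the closed ball in $G$.

Let $1\le j\le a$, and let $u,v$ be at distance $d$. We claim that
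\begin{equation}
\label{eq:step}
|\mathcal{B}(u,5d)|\le w^j\quad\Longrightarrow\quad|g(u)-g(v)|\le2\Psi_{j-1}+w .
\end{equation}
This is clear if $\Gamma_{j-1}(u)$ and $\Gamma_{j-1}(v)$ intersect. Otherwise both have exactly $w^{j-1}$ elements, and they lie in $\mathcal{B}(u,d)$ and $\mathcal{B}(v,d)$ respectively. Take $p$ in the first and $p'$ in the second. Their distance is at most $3d$, and both $\mathcal{B}(p,3d)$ and $\mathcal{B}(p',3d)$ lie in $\mathcal{B}(u,5d)$. Hence $p$ and $p'$ are $j$-mutual. There are $w^{2j-2}$ such pairs, each of weight at least $w^{-2j}$, so one of them has $|g(p)-g(p')|\le w$. This proves \eqref{eq:step}.

Now let $(x,y)$ qualify for $\Psi_j$. Then their distance is less than $B$. Travel from $x$ to $y$ along a shortest path. At a vertex $u$ with remaining distance $r\ge6$, advance by $d=\lfloor r/6\rfloor\ge r/12$. Every vertex of $\mathcal{B}(u,5d)$ is strictly closer to $x$ than $y$ is, so \eqref{eq:step} applies. Once $r\le5$, advance by single edges. There are at most $J=12\ln B+5$ moves in all. Thus $\Psi_j\le J(2\Psi_{j-1}+w)$, and by induction $\Psi_a\le(3J)^aw$. Since $J=O(\log w)$ and $a$ is constant, $\Psi_a\le w^{3/2}$ for large $n$.
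\end{proof}

\subsection{Threshold Lemma}

Let $S$ be a set of at most $n$ points of the cube. We will show that the output distributions of \textit{Jump} form nonnegative symmetric matrices $P_t$ on such a set, with the following properties for some $\eta>0$.
\begin{enumerate}
\item[(K1)] If $u\ne v$ and $P_t(u,v)>0$, then $m(u,v)\ge t-\eta$.
\item[(K2)] If $x\in A\subset S$, $y\in S\setminus A$ and $m(x,y)\ge t$, then $P_t(A,S\setminus A)\ge1/24$.
\end{enumerate}
This does not imply that a few samples per vertex connect $x$ to $y$. The connection might be spread over many intermediate vertices, each of which is only rarely linked to anything. Cells of borderline density can behave in this way. Adding up nearby thresholds removes the problem.

\begin{lemma}
\label{lem:threshold}
Assume (K1) and (K2) at $t,t-\eta,\dots,t-(L-1)\eta$, and put $\bar P=\sum_{j=0}^{L-1}P_{t-j\eta}$. Then $S$ has a partition such that
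\begin{enumerate}
\item[(i)] any two points with $m(x,y)\ge t$ lie in the same part, and
\item[(ii)] $\bar P(A,U\setminus A)\ge1/100$ for every part $U$ and every nonempty $A\subsetneq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the single part $S$. While some part violates (ii), split it along a violating cut. Suppose that a set $X$ meets $r$ of the final parts. Exactly $r-1$ of the splits separated points of $X$. So the unordered pairs of $X$ lying in different parts have total $\bar P$-weight at most $(r-1)/100$.

Suppose that (i) fails for $x,y$. Let $C_j$ be the set of points of $S$ in the cluster of $x$ at height $t-j\eta$, and let $r_j$ be the number of parts that it meets. Then $r_j\ge r_0\ge2$. Fix $j<L$ and a part $U$ meeting $C_j$. The set $U\cap C_{j+1}$ contains some but not all of $C_j$. By (K2), $P_{t-j\eta}$ sends weight at least $1/24$ out of it, and by (K1) all this weight goes to $C_{j+1}\setminus U$. Summing over $U$ counts each pair at most twice. Taking $X=C_{j+1}$, we get $r_j/48\le r_{j+1}/100$. Hence $r_L\ge2^{L+1}>n$, which is impossible.
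\end{proof}

\section{Conclusions}

We have found the exponent of the minimax error for estimating the cluster tree from a stream with bounded memory. Below the memory needed for the offline rate, each factor saved in memory costs essentially the same factor in data. Several questions remain. The bounds differ by a factor $n^\delta$, and we do not know whether a polylogarithmic factor is attainable. We treat only fixed dimension, known smoothness $\beta\le1$ and a distribution that does not drift. The algorithm returns the tree and the merge heights of named points, and does not label every point on arrival. Finally, its polylogarithmic factors are large and we have not tested it, so a practical version remains to be found.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Parameters.}
Write $\epsilon=\epsilon(n,M)$. We may assume $\delta\le\beta/(\beta+D)$, so that $n^{\delta/2}\epsilon\le1$. Take
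\[
a=1+\lceil20/\delta\rceil,\qquad H=\lfloor M/w^{2a+12}\rfloor,\qquad q=\big\lceil(n^{\delta/2}\epsilon)^{-1/\beta}\big\rceil ,
\]
and take $C$ so large that $H\ge k$. Then $\omega=\Theta(n^{\delta/2}\epsilon)$ and $s=O(\epsilon^{-D/\beta})$. By definition $\epsilon^{-2-D/\beta}\le n$ and $\epsilon^{-2-2D/\beta}\le nM$, so
\begin{equation}
\label{eq:budget}
\frac{s}{\omega^2}\Big(1+\frac sM\Big)=O(n^{1-\delta}).
\end{equation}
In particular there are at most $n$ cells and at most $n$ nonnegative thresholds. Also $b^{\ell-1}\le\max\{1,s/H\}\le n$, whence
\begin{equation}
\label{eq:levels}
\ell\le L,\qquad L^\ell\le w^\ell\le w\,n^{\delta/20}.
\end{equation}

We use the following inequality of \citet{br}. If $X$ is a sum of $r$-wise independent variables in $[0,1]$, where $r\ge4$ is even, and $\mu=\E X$, then $\PP(|X-\mu|\ge y)\le8\big((r\mu+r^2)/y^2\big)^{r/2}$. For $r=20L$ and large $n$ it gives
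\begin{equation}
\label{eq:br}
\PP\big(|X-\mu|\ge\tfrac12\max\{\mu,w/3\}\big)\le8n^{-10}.
\end{equation}
Hence, except with probability $n^{-9}$, both draws of the skeleton sets satisfy
\begin{equation}
\label{eq:sizes}
|S_i\setminus Z|\le2s/b^i+w\qquad(0\le i\le\ell).
\end{equation}

\paragraph{The ideal process.}
Let $\bar f_v$ be the average of $f$ over the cell $v$. Call a block \textit{typical} if the count of every cell is within $\rho=L\sqrt{N/s}$ of its mean $N\bar f_v/s$. By Bernstein's inequality a block is atypical with probability $e^{-\Omega(L^2)}$. The noise of a probe exceeds $L^2\sigma$ in absolute value with probability $e^{-\Omega(L^2)}$. If neither happens, the answer is within $(\rho+L^2\sigma)s/N\le3L^5\sqrt{s/N}\le\omega$ of $\bar f_v$.

We analyze an \textit{ideal process} with unlimited data and memory. In it, the blocks are independent and each is conditioned to be typical, and every answer is clipped to $[\bar f_v-\omega,\bar f_v+\omega]$. A batch has at most $s$ workers. So the real and ideal processes can be coupled to agree until the real one exhausts its resources, except with probability $e^{-\Omega(L^2)}$. At the end we check that the resources suffice. In the ideal process every answer $Y$ for a cell satisfies
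\begin{equation}
\label{eq:answer}
|Y-f(x)|\le2\omega\quad\text{for all $x$ in the cell.}
\end{equation}

The probes of one worker use independent blocks. The next lemma is all we need about the dependence between workers.

\begin{lemma}
\label{lem:decouple}
Consider at most $n$ workers in one batch, each of which halts almost surely. For each worker $u$, let $E_u$ be an event determined by its own coins and answers. If $\sum_u\PP(E_u)\ge1/24$, then $\PP(\bigcup_uE_u)\ge1/200$.
\end{lemma}

\begin{proof}
Intersect each $E_u$ with the event that $u$ halts within $T$ blocks, and discard the workers with $p_u=\PP(E_u)<n^{-2}$. For large enough $T$ the remaining sum $p=\sum_up_u$ is at least $1/25$. By adding dummy probes, let each worker make exactly $T$ probes. Let $X=(X_1,\dots,X_T)$ be the blocks, and $\mu$ the law of one block.

The counts of a cell $v$ in two typical blocks differ by at most $2\rho=\sigma/L^2$. So the probability of any answer varies by a factor of at most $e^{1/L^2}$ between typical blocks, and clipping preserves this. Let $\pi_v$ be the law of the answer, and $K_v(y,\cdot)$ the law of the block given the answer $y$. By Bayes' rule $K_v(y,\cdot)\ge(1-L^{-2})\mu$. Write $K_v=(1-L^{-2})\mu+L^{-2}K'_v$, where $K'_v$ is a Markov kernel with $\pi_vK'_v=\mu$. Convexity and data processing give, for every law $\nu$ on answers,
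\begin{equation}
\label{eq:sdpi}
\KL(\nu K_v\,\|\,\mu)\le L^{-2}\,\KL(\nu\,\|\,\pi_v).
\end{equation}

Fix $u$, and let $\PP'$ be the law conditioned on $E_u$. Let $\mathcal{H}_r$ consist of the coins of $u$ (other than the probe noise) and its first $r$ answers $Y_1,\dots,Y_r$. The $r$th probed cell $v_r$ is determined by $\mathcal{H}_{r-1}$. Given $\mathcal{H}_T$, the blocks are independent with laws $K_{v_r}(Y_r,\cdot)$. This remains true under $\PP'$, because $\mathcal{H}_T$ determines $E_u$. Therefore, under $\PP'$ and given $\mathcal{H}_{r-1}$, the block $X_r$ is independent of the earlier blocks and has law $\nu_rK_{v_r}$, where $\nu_r$ is the conditional law of $Y_r$. By the chain rule, convexity and \eqref{eq:sdpi},
\begin{align*}
\KL(\PP'_X\,\|\,\PP_X)&\le\sum_r\E'\,\KL(\nu_rK_{v_r}\|\,\mu)
\le L^{-2}\sum_r\E'\,\KL(\nu_r\|\,\pi_{v_r})\\
&\le L^{-2}\,\KL(\PP'_{\mathcal{H}_T}\|\,\PP_{\mathcal{H}_T})=L^{-2}\ln(1/p_u)\le2/L .
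\end{align*}
The density of $\PP'_X$ with respect to $\PP_X$ is $\PP(E_u\mid X)/p_u$. Pinsker's inequality thus gives $\E|\PP(E_u\mid X)-p_u|\le2p_u/\sqrt L\le p_u/4$.

By Markov's inequality, $\sum_u\PP(E_u\mid X)\ge p/2$ with probability at least $1/2$. Given $X$ the workers are independent. So the union has probability at least $\frac12(1-e^{-1/50})\ge1/200$.
\end{proof}

\paragraph{One level on a fixed graph.}
For a graph $G$ on $S_i$ and $x,y\in S_{i+1}$, let $P_G(x,y)$ be the probability that \textit{Jump}, run on $G$ from $x$, returns $y$. Put $\lambda=w^{-3}$. A run with draws $j_1,\dots,j_r$ and positions $x=x_0,\dots,x_r=y$ has probability
\[
\lambda(1-\lambda)^{\#\{0<h<r\,:\,x_h\in S_{i+1}\}}\prod_{h=1}^r\PP(j=j_h)\,Q_{j_h}(x_{h-1},x_h),
\]
provided that $\sum_hw^{j_h}\le w^8B$. Both this expression and the proviso are unchanged when the run is reversed. So $P_G$ is symmetric for every $G$.

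\begin{lemma}
\label{lem:cross}
Fix a graph $G$ on $S_i$ with all degrees less than $w$. With probability at least $1-n^{-8}$ over $\xi_{i+1}$, we have $P_G(A,A')\ge1/12$ for every component $K$ of $G$ and every partition of $K\cap S_{i+1}$ into nonempty sets $A,A'$.
\end{lemma}

\begin{proof}
Put $T=w^3B$. Let $K$ be a component and $U=K\cap S_{i+1}$.

\textit{Step 1.} We show that, with the stated probability, the following holds whenever $U\neq\emptyset$ and $v\in K$. The list $\Gamma_a(v)$ meets $U$, and the $Q$-walk from $v$ visits $U$ within $2T$ steps with probability at least $1/12$.

If $|K|<B$, then $\Gamma_a(v)=K$. By Lemma~\ref{lem:shortcut} all effective resistances in $K$, for the conductances $Q$, are at most $w^3$. The commute time of two vertices is $|K|$ times their effective resistance \citep{crrst}, so it is at most $T$. Markov's inequality gives the claim.

Now let $|K|\ge B$. On $K$ consider
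\[
W=(I+T(I-Q))^{-1}=(1-\theta)\sum_{r\ge0}\theta^rQ^r,\qquad\theta=\frac{T}{T+1}.
\]
This matrix is symmetric, stochastic and positive definite. The function $g=W(x,\cdot)$ satisfies $\|g\|^2+T\En(g)=g(x)$, and $g(y)\le1/B$ for some $y\in\Gamma_a(x)$. Lemma~\ref{lem:shortcut} gives $g(x)\le1/B+\sqrt{g(x)/B}$, so $W(x,x)\le3/B$. By positive definiteness all entries of $W$ are at most $3/B$.

Let $U'=\{u\in K:\xi_{i+1}(u)=0\}\subseteq U$. Apply \eqref{eq:br} to $|\Gamma_a(v)\cap U'|$, which has mean $w$, and to $\frac B3W(v,U')$, which has mean $w/3$. Except with probability $16n^{-9}\le n^{-8}$, every $v$ in every such component satisfies
\[
\Gamma_a(v)\cap U'\ne\emptyset,\qquad\frac1{2b}\le W(v,U')\le\frac3{2b}.
\]
Let $\tau\ge0$ be the time at which the walk $(x_r)$ from $v$ hits $U'$. By the strong Markov property $W(v,U')=\E[\theta^\tau W(x_\tau,U')]$, so $\E\theta^\tau\ge1/3$. Since $\theta^{2T}\le1/4$, we get $\PP(\tau\le2T)\ge1/12$.

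\textit{Step 2.} Let $P^\infty$ be the analogue of $P_G$ on $U$ with no limit on the charge. We show that $P^\infty(A,A')\ge1/11$. Let $\Theta$ be the transition matrix of successive visits of the walk to $U$. It is symmetric and stochastic. Put $\Delta=I-\Theta$. Then $P^\infty=\lambda\Theta(I-(1-\lambda)\Theta)^{-1}$ is stochastic, and
\[
I-P^\infty=\Delta\,(\lambda I+(1-\lambda)\Delta)^{-1}\succeq\Delta\,(\lambda I+\Delta)^{-1}.
\]
Diagonalizing $\Delta$, we obtain
\begin{equation}
\label{eq:var}
P^\infty(A,A')=\langle1_A,(I-P^\infty)1_A\rangle\ge\min_{g\in\mathbb{R}^U}\big\{\|1_A-g\|^2+w^3\langle g,\Delta g\rangle\big\}.
\end{equation}
Extend $g$ harmonically to $K$. Then $(I-Q)g$ vanishes off $U$ and equals $\Delta g$ on $U$, so $\langle g,\Delta g\rangle=\En(g)$.

Assign to every $v\in K$ a point of $\Gamma_a(v)\cap U$, with each point of $U$ assigned to itself. As $K$ is connected, some edge has its ends assigned to points $x\in A$ and $y\in A'$. Three applications of Lemma~\ref{lem:shortcut} give $(g(x)-g(y))^2\le9w^3\En(g)$. So the expression minimized in \eqref{eq:var} is at least
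\[
(1-g(x))^2+\tfrac19(g(x)-g(y))^2+g(y)^2\ge\tfrac1{11},
\]
by the Cauchy--Schwarz inequality.

\textit{Step 3.} By Step 1, the unlimited walk stops in any stretch of $3T$ steps with conditional probability at least $\lambda/12$. So it lasts more than $w^7B=w^4T$ steps with probability $e^{-\Omega(w)}$. The charges of the steps are independent, lie in $[0,B]$ and have mean at most $a+1$. By Chernoff's bound, the first $w^7B$ of them add up to more than $w^8B$ with probability $e^{-\Omega(w)}$. Therefore $P_G(A,A')\ge1/11-ne^{-\Omega(w)}\ge1/12$.
\end{proof}

\paragraph{Induction over the levels.}
Fix the hash functions. We first identify the random graph that \textit{Neighbors} reveals. At level $0$, it is the graph obtained from one independent answer for each cell. Suppose that the level $i$ procedure reveals a random graph $G^i_t$. Then the output of $\mathit{Jump}_i(u,t)$ is distributed according to row $u$ of
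\[
P^i_t=\E\,P_{G^i_t},
\]
with the missing mass on $\bot$. This matrix is symmetric. Put $\bar P^i_t=\sum_{j<L}P^i_{t-j\eta_i}$.

When $u$ is first queried at level $i+1$, the numbers of outputs equal to the various $v$ are independent Poisson variables with means $L^2\bar P^i_t(u,v)$. Each pair $\{u,v\}$ is decided exactly once, when the first of its ends is queried. By symmetry its law does not depend on which end that is. So, under any adaptive sequence of queries, the procedure behaves like a graph $G^{i+1}_t$ drawn in advance, whose pairs are edges independently with probabilities $1-\exp(-L^2\bar P^i_t(u,v))$. Note that the law of $G^i_t$ depends on the hash functions only through $\xi_1,\dots,\xi_i$.

Call level $i$ \textit{faithful} if the following hold for every threshold $t$.
\begin{enumerate}
\item[(F1)] Almost surely, every edge $uv$ of $G^i_t$ has $m(u,v)\ge t-\eta_i$.
\item[(F2)] With probability at least $1-n^{-3}$, all degrees of $G^i_t$ are less than $w$, and all $u,v\in S_i$ with $m(u,v)\ge t$ are connected in $G^i_t$.
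\end{enumerate}
Since $m\ge0$, the statements for $t<0$ follow from those for $t=0$. The same is true of (K1) and (K2).

\begin{lemma}
\label{lem:induct}
Level $0$ is faithful. Suppose that $\xi_1,\dots,\xi_i$ make level $i$ faithful. Then, with probability at least $1-4n^{-7}$ over $\xi_{i+1}$, the matrices $P^i_t$ satisfy (K1) and (K2) on $S_{i+1}$ with $\eta=\eta_i$, and level $i+1$ is faithful.
\end{lemma}

\begin{proof}
By \eqref{eq:answer}, $f\ge t-4\omega=t-\eta_0$ throughout every open cell, which gives (F1) at level $0$. Also by \eqref{eq:answer}, every cell meeting $\{f\ge t\}$ is open. The closed cells that meet a connected set are connected under touching, and degrees are less than $3^D$. This gives (F2).

Now let level $i$ be faithful. The walk stays in one component, so (K1) follows from (F1) and \eqref{eq:ultra}. Call a graph bad if its degrees are less than $w$ but the conclusion of Lemma~\ref{lem:cross} fails. Apply that lemma, Markov's inequality and a union bound over thresholds. With probability at least $1-4n^{-7}$ over $\xi_{i+1}$, every $G^i_t$ is bad with probability at most $1/4$. In that case, with probability at least $1/2$, the graph $G^i_t$ is not bad and has the properties in (F2). On this event $P_{G^i_t}(A,S_{i+1}\setminus A)\ge1/12$ for each set $A$ as in (K2). Averaging proves (K2).

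An edge $uv$ of $G^{i+1}_t$ has $m(u,v)\ge t-(L-1)\eta_i-\eta_i=t-\eta_{i+1}$, which is (F1). Each degree is dominated by a Poisson$(L^3)$ variable, so all degrees are less than $w$ except with probability $ne^{-\Omega(w)}$.

It remains to connect each part $U$ of the partition from Lemma~\ref{lem:threshold}. View $G^{i+1}_t$ as a union of $L^2$ independent layers, with edge probabilities $1-\exp(-\bar P^i_t(u,v))$. Add the layers one at a time, keeping only edges inside $U$. Suppose that there are currently $r\ge2$ components. Each is joined to another by the next layer with probability at least $1-e^{-1/100}$. So the expected number of components falls by at least $(1-e^{-1/100})r/2\ge r/300$. Thus $\E[r-1]$ shrinks by a factor $1-1/300$ with each layer. Summing over parts, some part remains disconnected with probability at most $ne^{-L^2/300}$. This proves (F2).
\end{proof}

The conclusions of Lemma~\ref{lem:induct} thus hold at all levels of both draws, except with probability $8Ln^{-7}$.

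\paragraph{Correctness of \textit{FindModes}.}
By \eqref{eq:answer}, the threshold chosen for $v\in S_i$ satisfies $f(v)-2\eta_0\le t\le f(v)$. If $v$ is not kept, then by (F1) some $v'\in S_{i+1}$ has $m(v,v')\ge f(v)-3\eta_i$. By \eqref{eq:ultra} this gives $m(x,v')\ge m(x,v)-3\eta_i$ for every $x$. Start from the center of a cell containing $x$, and repeat until a kept point or a point of $S_\ell$ is reached. We obtain $x'\in Z$ with
\[
m(x,x')\ge f(x)-\omega-3\sum_{i<\ell}\eta_i\ge f(x)-\eta_\ell .
\]
The final dendrogram contains $Z$, so it satisfies condition (b) with $\alpha=\eta_\ell$.

Next we count the points kept at level $i$. Given $\xi_1,\dots,\xi_i$, the threshold and the copy used for $v$ are independent of $\xi_{i+1}$. So, except with probability $2n^{-3}$, the copy has the properties in (F2), and by \eqref{eq:br} the list $\Gamma_a(v)$ meets $S_{i+1}$ if it has $B$ entries. This holds for all $i$ and $v$, except with probability $2Ln^{-2}$. Then, for each kept $v$, the cluster of $v$ at its threshold contains fewer than $B$ points of $S_i$. The maximal clusters among these are disjoint, so there are at most $k$ of them. Hence at most $kB$ points are kept per level. With \eqref{eq:sizes} and $k\le H$, the second draw satisfies
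\begin{equation}
\label{eq:top}
|S_\ell|\le k+\ell kB+2(2H+w)\le w^{a+1}H.
\end{equation}

\paragraph{Correctness of \textit{Join}.}
For a class $A\ne S_\ell$, let $m(A)$ be the maximum of $m(x,y)$ over $x\in A$ and $y\in S_\ell\setminus A$. Suppose that $t\le m(A)$. By (K2) and Lemma~\ref{lem:decouple}, each batch of the test finds a witness with probability at least $1/200$, conditionally on the past. So all such tests succeed, except with probability $e^{-\Omega(L^2)}$. The binary search then ends with $m(A)<t+\eta_0$. Together with (K1), this shows that the label $\tau$ of the edge $(u,v)$ proposed by $A$ satisfies
\begin{equation}
\label{eq:label}
m(A)-\eta_\ell\le\tau\le m(u,v).
\end{equation}
Each proposal is accepted with probability $1/4$. So several classes remain after $10L$ phases with probability at most $n(3/4)^{10L}\le n^{-3}$.

By \eqref{eq:ultra} and \eqref{eq:label}, $\hat m(x,y)\le m(x,y)$ for $x\neq y$. For the other direction, give the empty path the value $+\infty$ for the moment. We claim that after $r$ phases every class $A$ has a root $o_A$ such that
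\begin{align}
\hat m(x,o_A)&\ge m(x,y)-r\eta_\ell&&\text{for }x\in A,\ y\in S_\ell\setminus A,\label{eq:inv1}\\
\hat m(x,y)&\ge m(x,y)-r\eta_\ell&&\text{for }x,y\in A.\label{eq:inv2}
\end{align}
This is trivial for $r=0$. Suppose that in the next phase a tails class $A$ is attached to a heads class $A'$, by an edge $(u,v)$ with label $\tau$. By \eqref{eq:inv1} and \eqref{eq:label}, both $\hat m(u,o_A)$ and $\hat m(v,o_{A'})$ are at least $\tau-r\eta_\ell$. Hence $\hat m(o_A,o_{A'})\ge m(A)-(r+1)\eta_\ell$. Make $o_{A'}$ the root of the new class. Then
\[
\hat m(x,o_{A'})\ge m(x,y)-(r+1)\eta_\ell
\]
for every $x$ in the new class and every $y$ outside the \textit{old} class of $x$. This gives \eqref{eq:inv1}. Applied to both $x$ and $y$, it gives \eqref{eq:inv2} for the newly joined pairs. The claim follows.

The diagonal values returned lie in $[f(x)-\eta_0,f(x)]$, by \eqref{eq:answer} and \eqref{eq:label}. Replacing named points by the centers of their cells changes merge heights by at most $\omega$. So all errors are at most $11L\eta_\ell=44L^{\ell+1}\omega$. By \eqref{eq:levels} this is at most $\polylog(n)\,n^{\delta/20+\delta/2}\epsilon\le n^\delta\epsilon$.

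\paragraph{Resources.}
A query to \textit{Neighbors} makes at most a Poisson$(L^3)$ number of calls to \textit{Jump}. Except with probability $e^{-\Omega(w)}$, none of the first $n^3$ queries makes more than $w/2$ calls. Assume this; the bounds below then show that there are fewer than $n^3$ queries in all. A call to \textit{Jump} makes at most $2w^8B=2w^9b$ queries. By induction, a query at level $i$ takes at most
\[
p_i=w\,(w^{10}b)^i
\]
probes, and so does a call to $\mathit{Jump}_{i-1}$.

At level $i$, \textit{FindModes} uses at most $\lceil|S_i|/H\rceil(1+Bp_i)$ blocks. \textit{Join} uses $O(L^4)$ batches of at most $p_\ell$ blocks each. By \eqref{eq:sizes} and $b^{\ell-1}\le1+s/H$, the total is at most $\polylog(n)\,w^{10\ell}(1+s/H)$ blocks. By \eqref{eq:budget} and \eqref{eq:levels}, the number of points read is at most
\[
\polylog(n)\,n^{\delta/2}\,\frac{s}{\omega^2}\Big(1+\frac sM\Big)\le\polylog(n)\,n^{1-\delta/2}\le n .
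\]

A worker has at most one open copy per level. Each copy has at most $2w^8B$ queried vertices, and each query records at most $w$ edges or answers. So a worker needs at most $w^{a+10}$ bits. By \eqref{eq:top} there are at most $w^{a+1}H$ workers at a time. Together with the hash functions, the set $Z$ and the tree, they fit in $w^{2a+12}H\le M$ bits.

For the running time, each arriving point needs one dictionary lookup. The same recursion bounds the work of a worker by $\polylog(n)$ times the bound on its probes, and there are at most $s\le N$ workers at a time. So the total time is $n\,\polylog(n)$.

The failure probabilities above add up to less than $1/n$. This completes the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof $q$, $s$ and $N$ are chosen afresh. Write $\epsilon=\epsilon(n,M)$, and let $c>0$ be a small constant.

\paragraph{A long cluster with a hidden break.}
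Let $q$ be the largest integer such that $\gamma=c_0(4q)^{-\beta}\ge10c\epsilon$. For large $n$ it exists, and $\gamma\le20c\epsilon\le1/2$. List the $s=q^D$ cells as $v_1,\dots,v_s$, so that consecutive cells share a facet. Let $\Pi_0$ be the polygonal path through their centers. For $1\le i\le\lfloor s/2\rfloor$, let $\Pi_i$ be $\Pi_0$ without the open segment $v_{2i-1}v_{2i}$, and let $R_i$ be the union of these two cells. For $0\le i\le\lfloor s/2\rfloor$ put
\[
\phi_i(x)=1+c_0\Big(\frac1{4q}-\mathrm{dist}_\infty(x,\Pi_i)\Big)_+^\beta,\qquad z_i=\int\phi_i\in[1,3/2],\qquad f_i=\phi_i/z_i .
\]
These densities satisfy the H\"older condition. We have $0\le\phi_0-\phi_i\le\gamma$, and this difference vanishes outside $R_i$.

Every nonempty superlevel set of $f_i$ is either the whole cube or a closed neighborhood of $\Pi_i$ of radius less than $1/(4q)$. So $f_0$ has one mode. For $i\ge1$ the two arcs of $\Pi_i$ are at distance at least $1/q$, so $f_i$ has two modes, and $\gap(v_1,v_s)=\gamma/z_i>\gamma/2$. By the observation in Section~\ref{sec:framework}, a dendrogram with error at most $\gamma/10$ tells $f_0$ from $f_i$. So does an estimate of $m(v_1,v_s)$ within $\gamma/10$, because for large $n$ its two values differ by
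\[
\frac{1+\gamma}{z_0}-\frac1{z_i}\ge\frac{2\gamma}3-\frac{2\gamma}s>\frac\gamma5 .
\]
Since $\gamma/10\ge c\epsilon$, it suffices to find $i\geq1$ for which the final states under $f_0$ and $f_i$ are at total variation distance less than $1/3$.

\paragraph{Blocks.}
Generate the stream under $f_i$ from independent blocks. Each block is a Poisson process of intensity $N\phi_i$, where $N=s/(2\gamma)$, listed in random order. The first $T=\lceil2n/N\rceil$ blocks contain at least $n$ points, except with probability $o(1)$. Let $\Sigma_r$ be the state after $r$ blocks together with the number of points read, the algorithm being frozen after $n$ points. It takes at most $2^{3M}$ values.

From now on, probabilities are taken under $f_0$. The likelihood ratio of one block under $f_i$ is
\[
\Lambda=\exp\Big(\int u\,d\nu\Big)\prod_{x\text{ in the block}}(1-u(x)),\qquad u=1-\frac{\phi_i}{\phi_0},\qquad d\nu=N\phi_0\,dx .
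\]
It depends only on the points in $R_i$. Here $0\le u\le\gamma$ and $\int u\,d\nu\le1$, so $\Lambda\le e$. Consequently $|\Lambda-1|\le2\min\{1,|\ln\Lambda|\}$.

The function $\psi=-\ln(1-u)$ satisfies $u\le\psi\le u+u^2\le2u$. Hence $|\E\ln\Lambda|\le\gamma$, and for $|\theta|\le1/(2\gamma)$,
\[
\ln\E\,e^{-\theta(\ln\Lambda-\E\ln\Lambda)}=\int(e^{\theta\psi}-1-\theta\psi)\,d\nu\le\theta^2\int\psi^2\,d\nu\le4\gamma\theta^2 .
\]
Taking $\theta=\pm y/(8\gamma)$ gives $\PP(|\Lambda-1|>2\gamma+2y)\le2e^{-y^2/(16\gamma)}$ for $0\le y\le1$. For $y>1$ this probability is zero. As $\E\Lambda=1$, the variable $\Lambda-1$ is centered and sub-Gaussian. That is, for an absolute constant $C_1$,
\begin{equation}
\label{eq:subg}
\E\,e^{\theta(\Lambda-1)}\le e^{C_1\gamma\theta^2}\qquad\text{for all real }\theta .
\end{equation}

\paragraph{Memory is spread over the possible breaks.}
Let $X_{r,i}$ be the set of points of block $r$ in $R_i$, and let $\Lambda_{r,i}$ be its likelihood ratio. Put
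\[
\zeta_{r,i}=\E[\Lambda_{r,i}\mid\Sigma_0,\dots,\Sigma_r]-1 .
\]
By \eqref{eq:subg} and the Donsker--Varadhan inequality, a change of measure with divergence $d$ shifts the mean of $\Lambda$ by at most $\sqrt{4C_1\gamma d}$ \citep[cf.][]{rz}. Hence $\E\zeta_{r,i}^2\le4C_1\gamma\,I(X_{r,i};\Sigma_{\le r})$. The sets $X_{r,i}$ are independent of each other and of $\Sigma_{<r}$. So
\[
\sum_iI(X_{r,i};\Sigma_{\le r})\le I\big((X_{r,i})_i;\Sigma_r\mid\Sigma_{<r}\big)\le3M .
\]
Also $\E\zeta_{r,i}^2\le\mathrm{Var}\,\Lambda_{r,i}\le2C_1\gamma$. Averaging over $i$, we find one with
\[
\kappa:=\sum_{r=1}^T\E\zeta_{r,i}^2=O\big(T\gamma\min\{1,M/s\}\big)=O\Big(\gamma+\min\Big\{\frac{n\gamma^2}s,\frac{nM\gamma^2}{s^2}\Big\}\Big).
\]
Now $s=\Theta(\gamma^{-D/\beta})$, $\gamma\le20c\epsilon$, and $\min\{n\epsilon^{2+D/\beta},\,nM\epsilon^{2+2D/\beta}\}=1$. So $\kappa=O(c)$, and we choose $c$ such that $\kappa\le1/1210$.

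\paragraph{Conclusion.}
For this $i$, the likelihood ratio of $(\Sigma_0,\dots,\Sigma_r)$ under $f_i$ is the martingale $\mathcal{L}_r=\prod_{h\le r}(1+\zeta_{h,i})$. Stop it at the first time $\tau$ with $|\mathcal{L}_\tau-1|>1/10$, or at $T$ if there is none. Orthogonality of the increments gives $\E(\mathcal{L}_\tau-1)^2\le1.21\kappa$. So $\mathcal{L}$ leaves $[0.9,1.1]$ with probability at most $121\kappa\le1/10$. The total variation distance between the two laws of the states is therefore $\E(1-\mathcal{L}_T)_+\le1/5$. Allowing for the $o(1)$ chance that the blocks hold fewer than $n$ points, the distance between the final states is less than $1/3$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
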